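# How many starts does the eigenpair homotopy need?

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Continuation algorithms for the eigenpair problem leave from a fixed matrix and halt on almost every input. We ask how many fixed starts are needed to handle *every* complex $n\times n$ matrix with distinct eigenvalues. For one eigenpair, $2n-1$ explicit starts suffice, with a worst-case cost in exact arithmetic that is polynomial in $n$ and the condition number. No shorter list works when $n$ is a prime power. For general $n$, linear homotopies need at least $(1-o(1))n$ starts. For all eigenpairs, at least $n(n+1)/2$ start matrices are needed, and there exists a list of $5n^2$ with cost polynomial in $n$ and the condition number.

## 1 Introduction

### 1.1 The problem

Bürgisser and Cucker [8] compute the eigenpairs of a matrix $A$ by continuation along the segment that joins a well-conditioned diagonal matrix $D_n$ to $A$. Their algorithm halts with probability one and has polynomial average cost.

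Now let $A$ be $D_n$ with two diagonal entries exchanged. This input is as well conditioned as $D_n$. Yet two eigenvalues collide at the midpoint of the segment, and neither can be followed beyond it. The failure comes from the relative position of the start and the input.

The obvious remedy is to keep several starts and try them all. Each start fails on a set of measure zero, so one might expect a handful to be enough. We study how long the list must be if it is chosen once for each $n$, and whether a shortest list can also guarantee polynomial cost.

### 1.2 A few words on the answer

The table gives bounds on the length of a list that handles every matrix with distinct eigenvalues. Paths are segments except in the last row, and $q$ is the largest prime power not exceeding $n$.

| Task | Necessary | Sufficient |
|---|---|---|
| One eigenpair, $n$ a prime power | $2n-1$ | $2n-1$ |
| One eigenpair, any $n$ | $q+1$ | $2n-1$ |
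| All eigenpairs | $n(n+1)/2$ | $n^2-n+1$ |
| All eigenpairs, paths depending continuously on the input | $n(n+1)/2$ | $n(n+1)/2$ |

In rows one, three and four the lower bounds hold already for normal inputs with condition number at most $n^{3/2}$. We do not determine the exact values in rows two and three.

### 1.3 A few words on complexity

As in [8], we count exact arithmetic operations and ask for approximate eigenpairs in the sense of Smale. The bounds of [8] are expectations over the input. Ours hold for each input with distinct eigenvalues, and involve only its size and its own condition number. We obtain such bounds for the explicit list of $2n-1$ starts and, for all eigenpairs, for a list of $5n^2$ matrices whose existence we prove probabilistically.

Our exponents are large and we have not optimized them. Much faster diagonalization algorithms of other kinds are known, both randomized [3] and deterministic [10]. Our subject is what continuation from fixed starts can achieve.

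### 1.4 Previous and related work

The condition-based analysis of eigenpair continuation is due to Armentano [1]. Average and smoothed bounds appear in [8] and in its successor [2], which also uses the start matrix $e_1e_1^*$. Leykin [14] searched for a single polynomial start system with the least average cost. We know of no earlier lower bound on the number of starts. The closest question we know concerns universal sets of starting points for Newton's method in one variable [13].

Multiplying a start by a phase is the "gamma trick" of numerical algebraic geometry [17]. Controlling a lifted ray by Koebe's theorem goes back to Smale [15]. Colbrook [10] applies Koebe's theorem and the discriminant of a rank-one pencil to choose perturbations adaptively. We use the same two tools to bound the condition number along an entire path from a fixed list.

Our lower bounds follow the method of Smale [16]. Vassiliev [18] proved that approximating one root of a polynomial of prime power degree $n$ takes $n-1$ branchings. We use his obstruction in the form established by Blagojević and Ziegler [6], and multiply it by a class on the projective unitary group that accounts for the eigenvector. This doubles the bound. Chen and Gu [9] have used these groups in lower bounds for enumerative problems.

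The list of $5n^2$ matrices is in the spirit of correct test sequences [12] and of the questor sets of Beltrán and Pardo [5].

### 1.5 Structure of the exposition

Section 2 fixes the setting and states the results. Section 3 analyzes the $2n-1$ starts, and Section 4 proves the lower bounds for one eigenpair. Sections 5 and 6 treat all eigenpairs.

## 2 Preliminaries, Basic Ideas, and Main Results

### 2.1 Triples and their condition

Throughout, $n\ge2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. If $Av=\lambda v$, let
$$A_{\lambda,v}:=P_{v^\perp}(A-\lambda\,\mathrm{Id})|_{v^\perp},\qquad \mu(A,\lambda,v):=\|A\|_F\,\|A_{\lambda,v}^{-1}\|,$$
where $P_{v^\perp}$ is the orthogonal projection onto $v^\perp$. The operator $A_{\lambda,v}$ is invertible exactly when $\lambda$ is simple. Such triples, with $v\in\mathbb P(\mathbb C^n)$, form a manifold $\mathcal W$, and the projection $\mathcal W\to\mathbb C^{n\times n}$ is a local diffeomorphism.

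The matrices with a multiple eigenvalue form a cone $\Sigma$, defined by the discriminant, which has degree $n(n-1)$. Put $X:=\mathbb C^{n\times n}\setminus\Sigma$. For $A\in X$, let $\mu_{\max}(A)$ be the largest condition number of its eigenpairs.

Suppose that $A\in X$ has $\|A\|_F=1$, eigenvalues $\lambda_j$ and spectral projectors $\Pi_j$. With $\kappa:=2\mu_{\max}(A)$ we have
$$\kappa\ge1,\qquad \|\Pi_j\|\le\kappa,\qquad |\lambda_j-\lambda_l|\ge 2/\kappa\quad(j\ne l).\tag{1}$$
The first two bounds follow from $\mu\ge1/\sqrt2$ and $\|\Pi_j\|\le\sqrt{1+\mu^2}$ [8, §2.4 and §3]. The third holds because $\lambda_l-\lambda_j$ is an eigenvalue of $A_{\lambda_j,v_j}$.

Let $\mathcal N_n$ be the compact set of normal matrices whose eigenvalues have modulus at most $n$ and mutual distances at least $1$. For a normal matrix, $\mu_{\max}$ is the Frobenius norm divided by the least distance between eigenvalues. Hence $\mu_{\max}\le n^{3/2}$ on $\mathcal N_n$.

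### 2.2 Starts and routes

A *start* is a triple $(M,\lambda,v)\in\mathcal W$. It *reaches* $A\in X$ if the segment from $M$ to $A$ lifts to a continuous path in $\mathcal W$ that begins at this triple. Only the eigenvalue being followed has to remain simple. A matrix $M\in X$ *reaches all eigenpairs* of $A$ if the segment lies in $X$.

A *route* from $M$ is a continuous map $\gamma:X\times[0,1]\to\mathbb C^{n\times n}$ with $\gamma(A,0)=M$ and $\gamma(A,1)=A$. Both notions of reaching extend to routes, with $\gamma(A,\cdot)$ in place of the segment. Paths are segments unless routes are mentioned.

**Lemma 2.1.** *The set $O\subseteq X$ of matrices that a start reaches along a given route is open. There is a continuous map on $O$ that assigns to each matrix a unit eigenvector.*

*Proof.* The projection $\mathcal W\to\mathbb C^{n\times n}$ is a local homeomorphism of Hausdorff spaces, so liftings with a given origin are unique. Cover a lifting by finitely many open sets on which the projection is invertible. Every sufficiently close path with the same origin then lifts too, and its lifting varies continuously.

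Thus $O$ is open, and we obtain a continuous map $O\times[0,1]\to\mathbb P(\mathbb C^n)$ that is constant at time $0$. It lifts to the unit sphere, which is a circle bundle over $\mathbb P(\mathbb C^n)$. Evaluate this lift at time $1$. ∎

To pass from condition to cost we use the routine `Path-follow` of [8, §2.8 and §5]. Suppose that $A\notin\mathbb RM$ and that the start reaches $A$ with $\mu\le\mu_*$ on the lifting. Then the routine returns an approximate eigenpair of $A$ after $O(\mu_*^2)$ iterations, each of cost $O(n^3)$. The step bound in [8] is stated for segments that avoid $\Sigma$, but its proof uses only the path being followed.

If the start does not reach $A$, the routine does not halt. Indeed, $\mu$ is unbounded on the maximal lifting, whereas it changes by a bounded factor during each iteration [8, Corollary 5.2].

### 2.3 One eigenpair

**Theorem 2.2.** *Let $\omega=e^{2\pi i/(2n-1)}$. For every $A\in X$, one of the starts*
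$$(\omega^je_1e_1^*,\ \omega^j,\ e_1),\qquad j=1,\dots,2n-1,$$
*reaches $A$ by a lifting on which $\mu\le 2^{23}n^6\mu_{\max}(A)^9$.*

This gives a deterministic algorithm. If $A$ is a multiple of $e_1e_1^*$, return $(a_{11},e_1)$. Otherwise run `Path-follow` from the $2n-1$ starts in turn, one iteration at a time, and return the first output.

**Corollary 2.3.** *This algorithm returns an approximate eigenpair of every $A\in X$ with $O(n^{16}\mu_{\max}(A)^{18})$ operations.*

The next result shows that the list is as short as possible when $n$ is a prime power.

**Theorem 2.4.**

**(a)** *Let $n$ be a prime power. For any $2n-2$ starts, with any routes, some $A\in\mathcal N_n$ is reached by none of them.*

**(b)** *Let $n$ be arbitrary and let $q\le n$ be a prime power. Consider at most $2q-2$ starts whose eigenvectors span a space of dimension at most $q$. Then some normal $A\in X$ is reached along a segment by none of them.*

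Part (b) applies to any $q$ starts. By the prime number theorem, at least $(1-o(1))n$ starts are therefore needed. If the starts share an eigenvector, as with the gamma trick, it gives the asymptotically sharp bound $(2-o(1))n$.

The obstruction in (a) applies beyond continuation. As in [16], a *computation tree* is a finite binary tree that performs rational operations and sign tests on the real and imaginary parts of its input.

**Theorem 2.5.** *Let $n$ be a prime power. Suppose a computation tree returns, for each $A\in\mathcal N_n$, a nonzero vector at angle less than $\pi/4$ from an eigenline of $A$. Then the tree has at least $2n-2$ branching nodes.*

### 2.4 All eigenpairs

**Theorem 2.6.** *The following hold for every $n\ge2$.*

**(a)** *Given fewer than $n(n+1)/2$ start matrices, with any routes, there is $A\in\mathcal N_n$ such that none of them reaches all eigenpairs of $A$.*

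**(b)** *There are $n(n+1)/2$ routes such that, for every $A\in X$, all eigenpairs of $A$ are reached along one of them.*

**(c)** *Let $M\in X$. For every $A\in X$, one of the matrices $\xi M$ with $\xi^{n^2-n+1}=1$ reaches all eigenpairs of $A$ along a segment.*

Parts (b) and (c) carry no cost bound. A list longer by a constant factor provides one.

**Theorem 2.7.** *Draw $5n^2$ matrices independently and uniformly from the Frobenius unit ball. With probability at least $0.999$, the following holds for all $A\in X$ simultaneously: one of these matrices is joined to $A$ by a segment in $X$ on which*
$$\mu_{\max}\le 2^{40}n^{20}\mu_{\max}(A)^8.$$

Take such a list and its eigenpairs as precomputed data. Running `Path-follow` in turn from all of them then computes all eigenpairs of every $A\in X$, at a cost polynomial in $n$ and $\mu_{\max}(A)$.

## 3 Proof of Theorem 2.2

By scale invariance we may assume $\|A\|_F=1$. Write $e:=e_1$ and $Q_\sigma:=A+\sigma ee^*$. Apart from its origin, the $j$th segment consists of positive multiples of the matrices $Q_\sigma$ with $\sigma=s\omega^j$, where $s$ decreases from $\infty$ to $0$.

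### 3.1 A sector without collisions

We have
$$\det(z\,\mathrm{Id}-Q_\sigma)=\chi(z)-\sigma\psi(z),$$
where $\chi$ and $\psi$ are the characteristic polynomials of $A$ and of its trailing principal block of order $n-1$. The discriminant of a polynomial of degree $n$ has degree $2n-2$ in its coefficients. So the discriminant of $\chi-\sigma\psi$ has degree at most $2n-2$ in $\sigma$. It is nonzero at $\sigma=0$. Therefore one of the $2n-1$ disjoint sectors
$$\Omega=\{\sigma\neq0:\ |\arg(\sigma\omega^{-j})|<\pi/(2n-1)\}$$
contains none of its zeros. Fix that sector. On it, the eigenvalues of $Q_\sigma$ are simple and are given by holomorphic functions.

Suppose $s=|\sigma|\ge4$. The eigenvalues of $Q_\sigma$ lie within distance $1$ of those of the normal matrix $\sigma ee^*$. By continuity exactly one of them, $\lambda$, satisfies $|\lambda-\sigma|\le1$. Let $\theta$ be the angle between its eigenvector $v$ and $e$. Projecting $Q_\sigma v=\lambda v$ onto $e^\perp$ gives $\sin\theta\le1/(s-1)$. The least singular value of $(Q_\sigma)_{\lambda,v}$ is thus at least
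$$|\lambda|-\|A\|-s\sin^2\theta\ \ge\ s-2-\tfrac49\ \ge\ s/4,$$
and so $\mu(Q_\sigma,\lambda,v)\le5$.

Let $\lambda(\sigma)$ be the continuation of this eigenvalue to $\Omega$. Along the bisector, $(Q_\sigma/s,\lambda/s,v)$ tends to the $j$th start as $s\to\infty$. The path extends to $s=0$ because $A\in X$. Hence the $j$th start reaches $A$. It remains to bound $\mu$ for $0<s\le4$.

### 3.2 An application of Koebe's theorem

The function $\lambda$ omits the spectrum of $A$ on $\Omega$. Otherwise some $z_0=\lambda(\sigma_0)$ is a root of $\chi$, hence of $\psi$, hence an eigenvalue of every $Q_\sigma$. Simplicity would then force $\lambda\equiv z_0$, although $\lambda$ is unbounded.

By Cramer's rule it follows that
$$e^*(\lambda(\sigma)\,\mathrm{Id}-A)^{-1}e=\frac{\psi(\lambda(\sigma))}{\chi(\lambda(\sigma))}=\frac1\sigma.\tag{2}$$
In particular, $\lambda$ is injective on $\Omega$.

Fix $\sigma$ on the bisector with $0<|\sigma|\le4$, and put
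$$Q:=Q_\sigma,\qquad z:=\lambda(\sigma),\qquad R:=(z\,\mathrm{Id}-A)^{-1},\qquad \Delta:=e^*R^2e.$$
Differentiating (2) gives $\Delta\,\lambda'(\sigma)=\sigma^{-2}$. Let $\lambda_k$ be an eigenvalue of $A$ nearest to $z$, and set $\zeta:=z-\lambda_k$ and $d:=|\zeta|$.

Since $\sin\frac{\pi}{2n-1}\ge\frac1n$, the disc of radius $|\sigma|/n$ about $\sigma$ lies in $\Omega$. By Koebe's quarter theorem, its image contains the disc of radius $|\sigma||\lambda'(\sigma)|/(4n)$ about $z$. The image omits $\lambda_k$, so
$$\frac1{d\,|\Delta|}\le4n|\sigma|\le h,\qquad\text{where } h:=16n.\tag{3}$$

### 3.3 The condition number along the path

By (2), $v:=Re$ and $e^*R$ are right and left eigenvectors of $Q$ for $z$. The associated spectral projector is $\Pi=Ree^*R/\Delta$, and
$$P_{v^\perp}Re=0,\qquad e^*R(\mathrm{Id}-\Pi)=0.\tag{4}$$
The second identity gives $(z\,\mathrm{Id}-Q)R(\mathrm{Id}-\Pi)=\mathrm{Id}-\Pi$. Since $z\,\mathrm{Id}-Q$ annihilates $v$ and $P_{v^\perp}\Pi=0$, we obtain
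$$Q_{z,v}^{-1}=-P_{v^\perp}R(\mathrm{Id}-\Pi)|_{v^\perp}.\tag{5}$$

The path may come extremely close to $\lambda_k$, so a bound on $\|R\|$ is not available. We separate the pole by writing
$$R=\frac{\Pi_k}{\zeta}+T,\qquad T:=\sum_{l\ne k}\frac{\Pi_l}{z-\lambda_l}.$$
By (1), $|z-\lambda_l|\ge\max\{d,1/\kappa\}$ for $l\neq k$. With $K:=n\kappa^2$ this gives
$$\|T\|\le K,\qquad d\,\|T\|\le n\kappa.\tag{6}$$
Let $\rho:=e^*\Pi_ke$. As $\Pi_k$ has rank one and $\Pi_kT=T\Pi_k=0$, we have
$$\Pi_kee^*\Pi_k=\rho\,\Pi_k,\qquad \Delta=\rho/\zeta^2+e^*T^2e.\tag{7}$$

We first bound the projector. Expand $Ree^*R$ and use $|\rho|/d^2\le|\Delta|+\|T\|^2$, followed by (3) and (6):
$$
\begin{aligned}
\|\Pi\|&\le\frac1{|\Delta|}\Big(\frac{\kappa|\rho|}{d^2}+\frac{2\kappa\|T\|}{d}+\|T\|^2\Big)\\
&\le\kappa+h\big((\kappa+1)\,d\,\|T\|^2+2\kappa\|T\|\big)\ \le\ \kappa+3hK^2.
\end{aligned}
$$
Consequently $\|\mathrm{Id}-\Pi\|\le4hK^2$.

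Next consider $S:=\zeta^{-1}P_{v^\perp}\Pi_k(\mathrm{Id}-\Pi)$, the contribution of the pole to (5). We claim that
$$\|S\|\le2h\kappa K^2\,\|\mathrm{Id}-\Pi\|.\tag{8}$$

*Case $|\rho|/d^2\le|\Delta|/2$.* By (7), $|\Delta|\le2K^2$. Then (3) gives $1/d\le2hK^2$, and (8) follows.

*Case $|\rho|/d^2>|\Delta|/2$.* Now (3) gives $d/|\rho|\le2h$. The identities (4) read
$$P_{v^\perp}\Pi_ke=-\zeta P_{v^\perp}Te,\qquad e^*\Pi_k(\mathrm{Id}-\Pi)=-\zeta e^*T(\mathrm{Id}-\Pi).$$
Multiplying them and using (7), we find
$$S=\frac\zeta\rho\,P_{v^\perp}Tee^*T(\mathrm{Id}-\Pi),$$
and (8) follows again.

From (5), (6) and (8),
$$\|Q_{z,v}^{-1}\|\le(K+2h\kappa K^2)\,4hK^2\le12h^2\kappa K^4.$$
Since $\|Q\|_F\le5$, we conclude that
$$\mu(Q,z,v)\le15360\,n^6\kappa^9\le2^{23}n^6\mu_{\max}(A)^9.$$
The bound extends to both endpoints by continuity. ∎

## 4 Proof of Theorems 2.4 and 2.5

Both theorems rest on the following statement.

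**Proposition 4.1.** *Let $n$ be a prime power, and let $O_1,\dots,O_k$ be relatively open sets covering $\mathcal N_n$. Suppose there are continuous maps $w_i:O_i\to\mathbb C^n\setminus\{0\}$ such that $w_i(A)$ is at angle less than $\pi/4$ from an eigenline of $A$. Then $k\ge2n-1$.*

### 4.1 Two characteristic classes

Let $n$ be a power of the prime $p$. Let $F\subset\mathbb C^n$ consist of the points with distinct coordinates, and let $H:=\{x\in\mathbb R^n:\sum x_j=0\}$. The symmetric group $\mathfrak S_n$ acts on both. This gives a real vector bundle $E:=F\times_{\mathfrak S_n}H$ of rank $n-1$ over $F/\mathfrak S_n$.

We use the following result [6, Theorem 3.13 and §4]. The space $F/\mathfrak S_n$ deformation retracts to a finite complex of dimension $n-1$. Its cohomology in degree $n-1$, with integer coefficients twisted by the sign character, is cyclic of order
$$\gcd\Big\{\tbinom n1,\dots,\tbinom n{n-1}\Big\}=p.$$
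This group is generated by the primary obstruction to a nowhere zero section of $E$, which is the twisted Euler class $\mathrm e(E)$. Top-degree cohomology commutes with reduction of coefficients, so
$$\mathrm e(E)\ne0\pmod p.\tag{9}$$

Let $PU_n:=U_n/S^1$. Let $L$ be the complex line bundle over $PU_n$ whose sections are the functions $c:U_n\to\mathbb C$ with $c(\xi U)=\xi c(U)$ for $\xi\in S^1$. Then
$$c_1(L)^{n-1}\ne0\pmod p.\tag{10}$$

This is contained in [4], and we recall the reason. The map $[U]\mapsto[Ue_1]$ exhibits $PU_n$ as the unitary frame bundle of the tangent bundle of $\mathbb P(\mathbb C^n)$, and $c_1(L)$ is the pullback of the hyperplane class $x$. The generators of $H^*(U_{n-1};\mathbb F_p)$ transgress to the Chern classes $\binom njx^j$, $1\le j\le n-1$, all of which vanish modulo $p$. So the Serre spectral sequence degenerates and $x^{n-1}$ survives.

### 4.2 A family of well-conditioned matrices

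We need a family in $\mathcal N_n$ parameterized by the product $(F/\mathfrak S_n)\times PU_n$. For $z\in F$ define the *spatial ranks*, a notion from multivariate statistics, by
$$y_j(z):=\sum_{l\ne j}\frac{z_j-z_l}{|z_j-z_l|}.$$
Clearly $|y_j|<n$. For nonzero $a,b\in\mathbb C$ one has $\operatorname{Re}\big[(a/|a|-b/|b|)\overline{(a-b)}\big]\ge0$. Apply this to $a=z_j-z_l$ and $b=z_m-z_l$ for each $l\ne j,m$. Adding the two remaining terms gives
$$\operatorname{Re}\big[(y_j-y_m)\overline{(z_j-z_m)}\big]\ge2|z_j-z_m|.$$
Hence $|y_j-y_m|\ge2$ for $j\ne m$.

Let $V(z)$ be the Vandermonde matrix with $j$th column $(1,z_j,\dots,z_j^{n-1})^T$. The columns $f_j(z)$ of $(VV^*)^{-1/2}V$ form an orthonormal basis. Permuting the $z_j$ permutes the $y_j$ and the $f_j$ in the same way. Therefore
$$A(z,U):=\sum_{j=1}^ny_j(z)\,\big(Uf_j(z)\big)\big(Uf_j(z)\big)^*$$
defines a continuous map $(F/\mathfrak S_n)\times PU_n\to\mathcal N_n$.

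### 4.3 Proof of Proposition 4.1

Suppose $k\le2n-2$. Adding empty sets, we may take $k=2n-2$. Let $(\varphi_i)$ be a partition of unity on $\mathcal N_n$ with $\operatorname{supp}\varphi_i\subseteq O_i$. We regard $\varphi_i$ and $w_i$ as functions of $(z,U)$ through $A(z,U)$.

When $A(z,U)\in O_i$, there is exactly one index $j_i$ for which $w_i$ is at angle less than $\pi/4$ from the line through $Uf_{j_i}$, because the eigenlines are orthogonal. This index is locally constant and $\mathfrak S_n$-equivariant, and it is unchanged when $U$ is replaced by $\xi U$. The function
$$b_i:=w_i^*\,Uf_{j_i}$$
is continuous, nonzero and $\mathfrak S_n$-invariant, and $b_i(z,\xi U)=\xi b_i(z,U)$.

We use the indices from the first $n-1$ sets and the functions $b_i$ from the last $n-1$. With $\mathbf 1=(1,\dots,1)^T$, put
$$\Phi:=\Big(\sum_{i=1}^{n-1}\varphi_i\big(e_{j_i}-\tfrac1n\mathbf 1\big),\ \ \varphi_nb_n,\ \dots,\ \varphi_{2n-2}b_{2n-2}\Big),$$
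each term being extended by zero. This is a continuous section of $E\oplus L^{\oplus(n-1)}$ over $(F/\mathfrak S_n)\times PU_n$.

The vector $\sum_{i<n}\varphi_ie_{j_i}$ has nonnegative coordinates, at least one of which is zero. It is a multiple of $\mathbf 1$ only if $\varphi_1=\dots=\varphi_{n-1}=0$. The other components of $\Phi$ all vanish only if $\varphi_n=\dots=\varphi_{2n-2}=0$. Since $\sum\varphi_i=1$, the section $\Phi$ has no zero.

The Euler class $\mathrm e(E)\times c_1(L)^{n-1}$ of this bundle must therefore vanish. By the Künneth formula over $\mathbb F_p$, this contradicts (9) and (10). ∎

*Proof of Theorem 2.4(a).* If the starts reached all of $\mathcal N_n$, Lemma 2.1 would give a cover by $2n-2$ sets as in Proposition 4.1. ∎

*Proof of Theorem 2.5.* Each leaf computes a rational map $w_i$. Let $O_i\subseteq\mathcal N_n$ be the set where this map is defined, nonzero, and at angle less than $\pi/4$ from an eigenline. The set $O_i$ is relatively open and contains every input from $\mathcal N_n$ that arrives at the leaf. Proposition 4.1 gives at least $2n-1$ leaves, hence at least $2n-2$ branching nodes. ∎

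### 4.4 Proof of Theorem 2.4(b)

We force all the paths into a cluster of $q$ eigenvalues. Let the starts be $(M_i,\lambda_i,v_i)$, and choose a subspace $Z$ of dimension $q$ containing all the $v_i$. Let $A_0$ be a normal matrix with kernel $Z$, whose other eigenvalues are distinct and have modulus at least $1$.

For every $\tau\in\mathbb C$, the pair $(\lambda_i,v_i)$ is an eigenpair of $M_i+\tau A_0$. Its eigenvalue is simple unless $\tau$ is a root of the polynomial $\det\big((M_i+\tau A_0)_{\lambda_i,v_i}\big)$, which is nonzero at $\tau=0$. After multiplying $A_0$ by a suitable phase, none of these polynomials has a positive root. Then
$$(M_i+\tau A_0,\lambda_i,v_i)\in\mathcal W\qquad\text{for all }\tau\ge0\text{ and all }i.$$

Identify $Z$ isometrically with $\mathbb C^q$, and extend each $B\in\mathcal N_q$ by zero on $Z^\perp$. For $0<\varepsilon<1/(4q)$, the matrix $A_B:=A_0+\varepsilon B$ is normal and lies in $X$. Apart from its endpoint $A_B$, the $i$th segment consists of positive multiples of $M_i+\tau A_B$, $\tau\ge0$.

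Fix $\tau_0>4\max_i\|M_i\|$, so that $|\lambda_i|<\tau_0/4$. Liftings are stable under small perturbations, as in the proof of Lemma 2.1, and $\mathcal N_q$ is bounded. We can therefore fix $\varepsilon$ so small that, for all $i$ and $B$, the lifting of $M_i+\tau A_B$ exists on $[0,\tau_0]$ and ends at an eigenvalue of modulus less than $\tau_0/2$.

For $\tau_0\le\tau\le\infty$, the matrix $A_B+M_i/\tau$ is at distance less than $1/2$ from the normal matrix $A_0$. It therefore has no eigenvalue of modulus $1/2$. The eigenvalue being followed is inside the circle of radius $1/2$ at $\tau_0$, so it stays inside for as long as the lifting exists.

Thus, if the $i$th start reaches $A_B$, the eigenvector it finds lies in $Z$ and is an eigenvector of $B$. If every $A_B$ were reached, Lemma 2.1 would give a cover of $\mathcal N_q$ by at most $2q-2$ open sets with continuous eigenvectors. This contradicts Proposition 4.1. ∎

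## 5 Proof of Theorem 2.6

**(a)** Let $\widetilde X\to X$ be the covering obtained by ordering the eigenvalues. It carries the first Chern classes $x_1,\dots,x_n$ of the eigenline bundles. It also carries the degree one classes $\theta_2,\dots,\theta_n$ defined by the maps $\lambda_j-\lambda_1:\widetilde X\to\mathbb C\setminus\{0\}$.

Let $\mathrm{Fl}_n$ be the manifold of $n$-tuples $(\ell_1,\dots,\ell_n)$ of orthogonal lines in $\mathbb C^n$, and let $Y:=\mathrm{Fl}_n\times(S^1)^{n-1}$. Map $Y$ to $\widetilde X$ by assigning the eigenvalue $0$ to $\ell_1$ and the eigenvalue $(j-1)\xi_j$ to $\ell_j$, where $\xi_2,\dots,\xi_n\in S^1$. The resulting matrices lie in $\mathcal N_n$. On $Y$, the product
$$x_1^{n-1}x_2^{n-2}\cdots x_{n-1}\cdot\theta_2\cdots\theta_n$$
is nonzero, since its two parts generate the top cohomology of the flag manifold and of the torus. It has $m:=n(n+1)/2-1$ factors.

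Let $Y_i\subseteq Y$ be the open set on which the $i$th route stays in $X$. That route is a null-homotopy of $Y_i\to X$. Lifting it deforms $Y_i\to\widetilde X$ into a discrete fibre, so every factor above vanishes on $Y_i$.

Suppose that $Y_1,\dots,Y_m$ cover $Y$. The $i$th factor comes from $H^*(Y,Y_i)$, so the product comes from $H^*(Y,\bigcup Y_i)=0$. This is a contradiction.

**(b)** We use Dranishnikov's theorem [11]. A connected CW complex $C$ can be covered by at most $1+\frac12(\dim C+\operatorname{cd}\pi_1(C))$ open sets that are contractible in $C$, where $\operatorname{cd}$ denotes cohomological dimension. The least size of such a cover is a homotopy invariant.

The space $X$ deformation retracts to its traceless part, a smooth affine variety of complex dimension $n^2-1$. By the Andreotti–Frankel theorem, $X$ has the homotopy type of a complex of dimension at most $n^2-1$.

The spectrum defines a fibre bundle $X\to F/\mathfrak S_n$. Its fibre is homotopy equivalent to $\mathrm{Fl}_n$, which is simply connected. Hence $\pi_1(X)$ is the braid group on $n$ strands, of cohomological dimension $n-1$. So $X$ is covered by
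$$1+\tfrac12\big((n^2-1)+(n-1)\big)=\tfrac12n(n+1)$$
open sets $O_i$, each with a homotopy $\eta_i:O_i\times[0,1]\to X$ from a constant $M_i$ to the inclusion.

Choose continuous functions $\beta_i:X\to[0,1]$ with $\operatorname{supp}\beta_i\subseteq O_i$, such that at every point some $\beta_i$ equals $1$. The required routes are
$$\gamma_i(A,t):=\beta_i(A)\,\eta_i(A,t)+(1-\beta_i(A))\big((1-t)M_i+tA\big).$$

**(c)** The discriminant of $A+\sigma M$ has degree $n^2-n$ in $\sigma$ and is nonzero at $\sigma=0$. Its roots miss at least one of the $n^2-n+1$ rays $\xi\,\mathbb R_{>0}$. ∎

## 6 Proof of Theorem 2.7

Put $N:=n^2$, and let $\delta(Q)$ be the Frobenius distance from $Q$ to $\Sigma$.

### 6.1 The distance to the discriminant variety

Both lemmas are of a standard kind, see [1, 2] and [7] respectively. We prove the forms we need.

**Lemma 6.1.** *Every $Q\in X$ satisfies $\mu_{\max}(Q)\le\|Q\|_F/\delta(Q)$. If $A\in X$ and $\|A\|_F=1$, then $\delta(A)\ge1/(4n\mu_{\max}(A)^2)$.*

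*Proof.* Let $(\lambda,v)$ be an eigenpair of $Q$, and let $w\in v^\perp$ be a unit vector with $\|Q_{\lambda,v}w\|=\|Q_{\lambda,v}^{-1}\|^{-1}$. Subtracting $(Q_{\lambda,v}w)w^*$ from $Q$ preserves the eigenpair and makes $Q_{\lambda,v}$ singular. This proves the first claim.

By (1), the open discs of radius $1/\kappa$ about the eigenvalues of $A$ are disjoint, and the resolvent has norm at most $n\kappa^2$ on their boundaries. After a perturbation of norm less than $1/(n\kappa^2)$, each disc still contains exactly one eigenvalue. ∎

**Lemma 6.2.** *Let $G$ be uniform in the Frobenius unit ball. For all $Q$ and all $\varepsilon>0$,*
$$\operatorname{Prob}\{\delta(Q+G)\le\varepsilon\}\le55N^4\varepsilon^2.$$

*Proof.* We may assume $\varepsilon\le N^{-2}$, and we set $r:=N\varepsilon\le1/N$. Let $a(x,t)$ be the $(2N-2)$-dimensional volume of $\Sigma\cap B(x,t)$, divided by the volume of the unit ball of $\mathbb C^{N-1}$. Lelong's classical bounds for a complex hypersurface of degree at most $N$ give $a(x,t)\le Nt^{2N-2}$ for all $x$, and $a(x,t)\ge t^{2N-2}$ for $x\in\Sigma$.

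If $\delta(x)\le\varepsilon$, then $a(x,r)\ge(r-\varepsilon)^{2N-2}$. By Fubini's theorem,
$$\mathbb E\,a(Q+G,r)\le r^{2N}a(Q,1+r)\le Nr^{2N}(1+r)^{2N-2}.$$
Markov's inequality now bounds the probability by
$$Nr^2\Big(\frac{1+1/N}{1-1/N}\Big)^{2N-2}\le e^4N^3\varepsilon^2\le 55N^4\varepsilon^2.\qquad∎$$

### 6.2 One list for all inputs

For each integer $l\ge1$ put
$$\alpha:=2^{-l},\qquad\varepsilon:=2^{-24}N^{-8}\alpha^4,\qquad C_l:=\{A:\|A\|_F=1,\ \delta(A)\ge2\alpha\}.$$
Fix $A\in C_l$ and write $Q_t:=(1-t)A+tG$. Call $G$ *bad for $A$* if $\delta(Q_t)\le2\varepsilon$ for some $t\in[0,1]$.

The function $t\mapsto\delta(Q_t)$ is $2$-Lipschitz. On $[0,\alpha/2]$ it is therefore at least $\alpha>2\varepsilon$. Choose at most $1/\varepsilon$ points of $[\alpha/2,1]$ so that every point of this interval is within $\varepsilon$ of one of them. If $G$ is bad, then $\delta(Q_t)\le4\varepsilon$ at a chosen point $t$. Since $\Sigma$ is a cone, this implies
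$$\delta\Big(\frac{1-t}{t}A+G\Big)\le\frac{8\varepsilon}\alpha.$$
By Lemma 6.2,
$$\operatorname{Prob}\{G\text{ is bad for }A\}\le\frac1\varepsilon\cdot55N^4\cdot\frac{64\varepsilon^2}{\alpha^2}\le\sqrt\varepsilon.$$

The set $C_l$ contains an $\varepsilon$-net of at most $(3/\varepsilon)^{2N}$ points. The probability that all $5N$ random matrices are bad for some point of this net is at most
$$(3/\varepsilon)^{2N}\varepsilon^{5N/2}=(9\sqrt\varepsilon)^N\le9\cdot2^{-12}\cdot4^{-l}.$$
The sum over $l\ge1$ is $3\cdot2^{-12}<0.001$. Assume that none of these events occurs.

Let $A\in X$. By scale invariance we may assume $\|A\|_F=1$, and then $\delta(A)\le1$. Choose $l\ge1$ with $2\alpha\le\delta(A)<4\alpha$. Take a point $A'$ of the $l$th net within $\varepsilon$ of $A$, and a matrix $G$ in the list that is not bad for $A'$.

The segment from $G$ to $A$ lies in the unit ball and stays at distance at least $\varepsilon$ from $\Sigma$. By Lemma 6.1 we have $1/\alpha\le16n\mu_{\max}(A)^2$, and on this segment
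$$\mu_{\max}\le\frac1\varepsilon=\frac{2^{24}n^{16}}{\alpha^4}\le2^{40}n^{20}\mu_{\max}(A)^8.\qquad∎$$
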